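# Nonconvex Federated Optimization under Hessian Similarity: Sharp Minimax Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Local steps save communication when clients have similar Hessians. For convex clients it suffices that the Hessians agree in mean square, with constant $\delta$. The corresponding nonconvex guarantees require more, such as a uniform similarity bound $\bar\delta$ or weak convexity. We prove that no algorithm can do without an extra assumption. For $N$ clients with $L$-smooth objectives, initial gap $F_0$, $R$ rounds, and $K$ exact gradients per client and round, the minimax squared gradient norm is

$$
\Theta\left(\left(\frac LK+\min\left\{\bar\delta,\ \sqrt N\,\delta,\ \frac{L}{\log(e+L/\delta)}\right\}\right)\frac{F_0}{R}\right).
$$

The lower bound covers all randomized algorithms with unrestricted messages. The rate is attained by the better of SCAFFOLD with averaging and SCAFFOLD with client selection. With many clients, averaged similarity thus improves on gradient descent by a factor of only $\log(L/\delta)$, compared with $L/\delta$ for SCAFFOLD on convex clients. We also determine the communication rate under weak convexity. Finally, we show that the obstruction persists when client gradients nearly coincide in mean square, and when the global objective is convex.

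## 1 Introduction

Federated methods let each client take many steps on its own data between communication rounds. A basic question is how alike the clients must be for these steps to replace communication. Hessian similarity is the standard answer. It bounds how fast the difference between a local gradient and the global gradient can change, so that a correction computed once per round stays accurate over many steps (Shamir et al., 2014; Karimireddy et al., 2020).

The assumption has two forms. The *uniform* form, with constant $\bar\delta$, constrains every client. The *averaged* form, with constant $\delta$, constrains only the mean square over clients. The averaged form is much weaker in a large population, since it allows each client to be atypical in a few directions or regions of its own.

Tovmasyan et al. (2026) recently proved that the rate of SCAFFOLD on convex clients is governed by $L/K+\delta$. For nonconvex objectives they obtain $L/K+\bar\delta$, using uniform similarity and a variant in which one client takes the local steps. They leave the nonconvex analysis of the averaging variant open. The known lower bounds do not distinguish $\delta$ from $\bar\delta$, so they leave room for a better analysis, or a better algorithm, to reach $L/K+\delta$.

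We show that this is impossible, and we identify the optimal rate. Averaged similarity says that at each point most clients are accurate. However, clients visit different points. We construct instances in which every client, whatever algorithm it runs, is led into the small region where its own objective is wrong. Smoothness limits how fast this can happen, and this limit produces the logarithm in the rate.

### 1.1 Summary of contributions

- **Nonconvex minimax rate.** We determine the optimal rate up to universal constants, jointly in $L,\delta,\bar\delta,N,K$ and $R$ (Theorems 1 and 2). The lower bound is the main result. Under $\rho$-weak convexity and with enough local steps, the term $L/\log(e+L/\delta)$ becomes $\rho/\log(e+\rho/\delta)$.

- **Mean-square heterogeneity.** Suppose that gradients and Hessians are both heterogeneous only at relative level $\gamma$ in mean square, and that $N\ge\gamma^{-2}$. Then minibatch SGD is optimal up to a factor $\log(e+1/\gamma)$, for every noise level and every $K$ (Corollary 1).

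- **Convex global objectives.** The convex guarantees under averaged similarity need convexity of the *clients*. If only their average is convex and $N$ is large, accelerated gradient descent is optimal up to logarithmic factors (Theorem 3).

### 1.2 Related work

**Averaged similarity with convex clients.** DANE+, FedRed and S-DANE have round complexity linear in $\delta$, and Acc-S-DANE has complexity proportional to $\sqrt\delta$ (Jiang et al., 2024a,b). Khaled and Jin (2023) combine averaged similarity with client sampling. For strongly convex quadratic clients under a participation cap, Wang (2026) removes the need for one client that is close to the average. Our results show that, in general, this need remains for nonconvex clients.

**Nonconvex methods.** BVR-L-SGD (Murata and Suzuki, 2021), CE-LGD (Patel et al., 2022) and the nonconvex version of FedRed (Jiang et al., 2024a) assume uniform similarity. Under averaged similarity, Luo et al. (2025) obtain the coefficient $L/K+\sqrt{L\delta}+\rho$ for SCAFFOLD. For general smooth objectives $\rho=L$, and this gives no gain over gradient descent. Our upper bound combines their use of weak convexity to control client dispersion with the corrected-objective comparison of Jiang et al. (2024a) and Tovmasyan et al. (2026).

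**Lower bounds.** Arjevani and Shamir (2015) assign alternate links of a chain to two groups of clients. Patel et al. (2022) apply this idea to the nonconvex chain of Carmon et al. (2020), for zero-respecting algorithms. Tovmasyan et al. (2026) adapt it to their client-selection method. In all these instances $\bar\delta$ and $\delta$ have the same order. Patel et al. (2024) show that similarity of gradients *at the optimum* does not help. The instances in Corollary 1 are similar at every point.

We use the chain of Carmon et al. (2020), a convex chain with flat links in the style of Woodworth and Srebro (2016), and the random-rotation argument found in these papers and in Woodworth et al. (2018). The new ingredient is the way the chain is distributed among clients.

## 2 Preliminaries

There are $N\ge2$ clients with differentiable objectives $f_i:\mathbb R^d\to\mathbb R$. We write

$$
f=\frac1N\sum_{i=1}^Nf_i,\qquad h_i=f_i-f .
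$$

The initial point is $x^0=0$, and $f(x^0)-\inf f\le F_0$.

**Assumption 1 (Local smoothness and weak convexity).** Each $\nabla f_i$ is $L$-Lipschitz, and each $f_i+\frac\rho2\|\cdot\|^2$ is convex.

**Assumption 2 (Averaged Hessian similarity).** For all $x,y$,

$$
\frac1N\sum_{i=1}^N\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta^2\|x-y\|^2 .
$$

**Assumption 3 (Uniform Hessian similarity).** Each $\nabla h_i$ is $\bar\delta$-Lipschitz.

Throughout, $0<\delta\le\rho\le L$ and $\delta\le\bar\delta\le\infty$. Taking $\rho=L$ removes the weak convexity requirement, and taking $\bar\delta=\infty$ removes Assumption 3. Assumption 2 implies Assumption 3 with constant $\sqrt N\delta$.

### 2.1 Algorithms and minimax error

An algorithm runs for $R$ rounds. In each round, every client $i$ makes $K$ sequential queries, and a query $x$ returns $f_i(x)$ and $\nabla f_i(x)$. A query may be any measurable function of

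- a shared random seed,
- all answers received by all clients in earlier rounds, and
- the client's own earlier answers in the current round.

The output $\widehat x$ may depend on the seed and on all answers. The minimax error is

$$
\mathcal E_*=\inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \mathbb E\|\nabla f(\widehat x)\|^2 ,
$$

where the supremum is over finite-dimensional instances satisfying Assumptions 1–3.

### 2.2 SCAFFOLD with averaging and with client selection

We use the exact-gradient versions of the two methods studied by Tovmasyan et al. (2026). An initialization round computes the gradients at $x^{-1}=x^0$. In round $r\ge1$, client $i$ starts at $y^r_{i,0}=x^{r-1}$ and takes the steps

$$
y^r_{i,k+1}=y^r_{i,k}-\eta\bigl(\nabla f_i(y^r_{i,k})-\nabla f_i(x^{r-2})+\nabla f(x^{r-2})\bigr),\qquad 0\le k<K .
$$

The first query of each round supplies the next control variate.

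- *With averaging*, put $\bar y^r_k=N^{-1}\sum_iy^r_{i,k}$. The server sets $x^r=\bar y^r_K$ and outputs $\bar y^r_k$ for a uniformly random pair $(r,k)$ with $k<K$.
- *With client selection*, the iterates of one fixed client replace these averages.

We write $\alpha=K\eta$.

## 3 Theoretical results

### 3.1 Nonconvex objectives

We first measure stationarity by the proximal gap

$$
\Gamma(x)=f(x)-\min_u\bigl\{f(u)+\rho\|u-x\|^2\bigr\}.
$$

This is the difference between $f$ and its Moreau envelope, a standard tool for weakly convex problems (Davis and Drusvyatskiy, 2019). Smoothness gives $\|\nabla f(x)\|^2\le6L\,\Gamma(x)$.

**Proposition 1 (Fixed stepsize).** *Suppose Assumptions 1 and 2 hold, $\eta L\le1$, and $\alpha\delta e^{\alpha\rho}\le1/4$. After initialization and $R$ rounds, SCAFFOLD with averaging satisfies*

$$
\rho\,\mathbb E\,\Gamma(\widehat x)\le\frac{9F_0}{\alpha R}.
$$

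The second stepsize condition permits $\alpha$ of order $\rho^{-1}\log(e+\rho/\delta)$. Client selection permits $\alpha$ of order $1/\min\{\bar\delta,\sqrt N\delta\}$. The better of the two leads to the coefficient

$$
\Lambda=\min\left\{\bar\delta,\ \sqrt N\,\delta,\ \frac{\rho}{\log(e+\rho/\delta)}\right\}. \tag{1}
$$

**Theorem 1.** *There is a universal constant $C$ such that, if $K\ge L/\rho$ and $R\ge2+C\lceil\log_2(L/\rho)\rceil$, then*

$$
\mathcal E_*\le C\left(\frac LK+\Lambda\right)\frac{F_0}R .
$$

*For $\rho=L$, one of the two SCAFFOLD variants attains this bound. For $\rho<L$, the averaging variant is followed by $\lceil\log_2(L/\rho)\rceil$ runs of constant length on one regularized problem.*

**Proof overview.** Client dispersion is generated at rate $\delta$ and amplified at rate at most $\rho$. It therefore stays harmless for a time of order $\rho^{-1}\log(e+\rho/\delta)$. We compare local and global objective values rather than gradients, which keeps $L$ out of this restriction. The proof is in Appendix A.

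#### 3.1.1 Optimality of Theorem 1

**Theorem 2 (Matching lower bound).** *There is a universal constant $c>0$ such that, for all $N\ge2$ and $K,R\ge1$,*

$$
\mathcal E_*\ge c\left(\frac\rho K+\Lambda\right)\frac{F_0}R .
$$

*The term $\Lambda F_0/R$ is obtained in dimension $\operatorname{poly}(N,R,\rho/\delta)\cdot\log(2K)$.*

For general smooth objectives, $\rho=L$, the two theorems match for all $K\ge1$ and $R\ge2$. This is the rate stated in the abstract. For $\rho<L$, they match once $K\ge L/\Lambda$ and $R$ meets the condition of Theorem 1. Table 1 compares these bounds with earlier ones.

**Table 1.** Coefficient of $F_0/R$ in bounds on $\mathbb E\|\nabla f(\widehat x)\|^2$ with exact gradients.

| Result | Type | Coefficient |
|---|---|---|
| Gradient descent | upper | $L$ |
| Luo et al. (2025) | upper | $L/K+\sqrt{L\delta}+\rho$ |
| Patel et al. (2022); Tovmasyan et al. (2026) | upper | $L/K+\bar\delta$ |
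| Patel et al. (2022), for $\rho=L$ | lower, zero-respecting algorithms | $L/K+\delta$ |
| **Theorem 1** | upper | $L/K+\Lambda$ |
| **Theorem 2** | lower, all algorithms | $\rho/K+\Lambda$ |

Two consequences stand out. When $\rho$ is large, no algorithm can exploit averaged similarity beyond the trivial uniform bound $\sqrt N\delta$. When $N$ and $\bar\delta$ are large, the term $\rho$ in the bound of Luo et al. is necessary up to a logarithm, for every algorithm.

**Scope of optimality.** The dimension grows only logarithmically with $K$, so even exponentially many local steps do not help. The proof also applies to oracles that return higher derivatives or any other local information. It does not cover an oracle that globally minimizes a nonconvex function. For $\rho\ll L$ and $K\ll L/\Lambda$, our bounds do not determine the optimal dependence on $K$.

**Lower-bound construction.** We start from a chain in which each gradient reveals one new direction. We divide it into blocks of length about $\log(\rho/\delta)$, each with three parts.

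1. A *seed* shows client $i$ the next direction tilted by an angle of order $\delta/\rho$ toward a private coordinate. The client sees only the tilted vector and cannot separate its two components.
2. A sequence of *amplifiers* doubles the tilt at every link. We flatten the objective around the tilted path, so that the client's gradients contain no information about the true path. Gradients remain Lipschitz because each change of direction is proportional to the distance that already separates the two paths.
3. Once this distance is of constant order, a *cut* removes the next link from $f_i$ near the tilted path.

The amplifiers and cuts of different clients have disjoint supports within each link. They therefore contribute only $N^{-1/2}$ to averaged similarity, although every client runs into its own cut. Communication is needed to get past it. Appendix B gives the proof.

#### 3.1.2 Gradient similarity and stochastic gradients

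Analyses of local methods often also bound the mean-square difference of the client gradients. This does not remove the obstruction.

**Corollary 1.** *Let $0<\gamma\le1$, $N\ge\max\{2,\gamma^{-2}\}$ and $\sigma\ge0$. Consider $L$-smooth clients that satisfy Assumption 2 with $\delta=\gamma L$, and*

$$
\sup_x\frac1N\sum_{i=1}^N\|\nabla f_i(x)-\nabla f(x)\|^2\le\gamma^2LF_0 . \tag{2}
$$

*Suppose queries return unbiased stochastic gradients with variance at most $\sigma^2$. Then every algorithm has worst-case error*

$$
\mathbb E\|\nabla f(\widehat x)\|^2\ge c\min\left\{LF_0,\ \frac{LF_0}{R\log(e+1/\gamma)}+\sigma\sqrt{\frac{LF_0}{NKR}}\right\}.
$$

Minibatch SGD attains $\mathcal O\bigl(LF_0/R+\sigma\sqrt{LF_0/(NKR)}\bigr)$ with no similarity assumption (Ghadimi and Lan, 2013). In a large population, these two mean-square conditions can therefore justify at most a logarithmic advantage for local steps.

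### 3.2 Convex global objectives

The construction can also be arranged so that the average of the clients is convex.

**Theorem 3.** *Let $\lambda=\min\{\bar\delta,\sqrt N\delta,\rho\}$, $D_0>0$ and $K,R\ge1$. For every algorithm there is an instance satisfying Assumptions 1–3, with $f$ convex and minimized within distance $D_0$ of $x^0$, such that*

$$
\mathbb Ef(\widehat x)-\min f\ge\frac{c\,\lambda D_0^2}{R^2\log^2(e+\lambda/\delta)} .
$$

With convex clients, Acc-S-DANE achieves $\mathcal O(\delta D_0^2/R^2)$ (Jiang et al., 2024b). Theorem 3 shows that no such bound holds when only $f$ is convex. For $\lambda=L$, it matches the rate $LD_0^2/R^2$ of accelerated gradient descent up to the logarithmic factor.

## 4 Conclusion

We determined the exact-gradient minimax rate of smooth nonconvex federated optimization under averaged and uniform Hessian similarity. Two simple SCAFFOLD variants together attain it. The difference between the assumptions of the convex and nonconvex theories is a property of the problem. An explanation of large communication savings in nonconvex training with many clients must use more than smoothness and mean-square similarity.

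Our hard instances have large third derivatives, and we do not know the optimal rate when the Hessians are also Lipschitz. With stochastic gradients, we have determined the rate only in the regime of Corollary 1 and only up to a logarithm.

# Appendix

## A Proofs of Proposition 1 and Theorem 1

### A.1 Dispersion within one round

Fix a round $r$, omit it from the local iterates, and put $w=x^{r-2}$. Client $i$ runs gradient descent on

$$
\widetilde f_i=f_i-\langle\nabla h_i(w),\cdot\rangle .
$$

These functions are $L$-smooth and $\rho$-weakly convex, and their average is $f$. Define

$$
d_{i,k}=\nabla\widetilde f_i(y_{i,k}),\qquad
G_r=\frac1{NK}\sum_i\sum_{k<K}\|d_{i,k}\|^2,\qquad
V_k^2=\frac1N\sum_i\|y_{i,k}-\bar y_k\|^2 .
$$

Let $G_0=0$ and $S_r=\sqrt{G_r}+\sqrt{G_{r-1}}$. Then $\sum_{r\le R}S_r^2\le4\sum_{r\le R}G_r$.

**Lemma 1.** *Under the conditions of Proposition 1, for $0\le k\le K$,*

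$$
V_k\le\tfrac14\min\{\alpha,1/\rho\}\,S_r,\qquad
\frac1N\sum_i\widetilde f_i(y_{i,k})\ge f(\bar y_k)-\tfrac3{32}\min\{\alpha,1/\rho\}\,S_r^2 .
$$

*Proof.* Cauchy–Schwarz gives $\|\bar y_k-x^{r-1}\|\le\alpha\sqrt{G_r}$ and $\|x^{r-1}-w\|\le\alpha\sqrt{G_{r-1}}$. Hence $\|\bar y_k-w\|\le\alpha S_r$.

The map $T_i(y)=y-\eta\nabla\widetilde f_i(y)$ is $(1+\eta\rho)$-Lipschitz. Indeed, for twice differentiable $f_i$ its Jacobian has eigenvalues in $[0,1+\eta\rho]$, and the general case follows by mollification. We have

$$
y_{i,k+1}-\bigl(\bar y_k-\eta\nabla f(\bar y_k)\bigr)
=T_i(y_{i,k})-T_i(\bar y_k)-\eta\bigl(\nabla h_i(\bar y_k)-\nabla h_i(w)\bigr).
$$

The mean minimizes the mean-square distance to the clients' iterates, and Assumption 2 applies at the common pair $(\bar y_k,w)$. Therefore

$$
V_{k+1}\le(1+\eta\rho)V_k+\eta\delta\alpha S_r .
$$

Since $V_0=0$,

$$
V_k\le\alpha\delta S_r\frac{e^{\alpha\rho}-1}{\rho}\le\alpha\delta e^{\alpha\rho}\min\{\alpha,1/\rho\}\,S_r ,
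$$

which proves the first claim.

For the second claim, apply weak convexity of $\widetilde f_i$ at $\bar y_k$ and average over $i$. The vectors $y_{i,k}-\bar y_k$ sum to zero, so in the linear terms we may replace $\nabla\widetilde f_i(\bar y_k)$ by $\nabla h_i(\bar y_k)-\nabla h_i(w)$. This gives

$$
\frac1N\sum_i\widetilde f_i(y_{i,k})\ge f(\bar y_k)-\Bigl(\delta\alpha S_r+\frac\rho2V_k\Bigr)V_k\ge f(\bar y_k)-\frac38S_rV_k .
$$

Now apply the first claim. ∎

### A.2 Proof of Proposition 1

Gradient descent with $\eta L\le1$ gives $\widetilde f_i(y_{i,K})\le\widetilde f_i(x^{r-1})-\frac\eta2\sum_{k<K}\|d_{i,k}\|^2$. Averaging and using Lemma 1,

$$
f(x^r)\le f(x^{r-1})-\frac\alpha2G_r+\frac{3\alpha}{32}S_r^2 .
$$

Summing over rounds yields $\sum_rG_r\le8F_0/\alpha$.

For any $u$, weak convexity and Young's inequality give

$$
\widetilde f_i(u)\ge\widetilde f_i(y_{i,k})-\frac{\|d_{i,k}\|^2}{2\rho}-\rho\|u-y_{i,k}\|^2 .
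$$

Average over $i$, use $N^{-1}\sum_i\|u-y_{i,k}\|^2=\|u-\bar y_k\|^2+V_k^2$, and apply both parts of Lemma 1. Optimizing over $u$ gives

$$
\rho\,\Gamma(\bar y_k)\le\frac1{2N}\sum_i\|d_{i,k}\|^2+\frac5{32}S_r^2 .
$$

Averaging over $(r,k)$ gives $\rho\,\mathbb E\Gamma(\widehat x)\le\frac9{8R}\sum_rG_r\le9F_0/(\alpha R)$. ∎

### A.3 Proof of Theorem 1

**Client selection.** Suppose the minimum in (1) is one of its first two entries. Then every $\nabla h_i$ is $\Lambda$-Lipschitz. With exact gradients, Proposition 2 of Tovmasyan et al. (2026) states that $R'$ rounds of client selection give

$$
\mathbb E\|\nabla f(\widehat x)\|^2\le\frac{2F_0}{\eta KR'}
\qquad\text{if }\ \eta L\le\tfrac14\ \text{ and }\ \eta K\Lambda\le\tfrac18 .
$$

Take $\eta=(4L+8K\Lambda)^{-1}$ and $R'=R-1$.

**Averaging.** Otherwise put $t=\rho/\delta\ge1$ and $\alpha=\min\{K/L,\ \log(e+t)/(8\rho)\}$. Using $\log u\le(2/e)\sqrt u$ and $e+t\le4t$,

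$$
\alpha\delta e^{\alpha\rho}\le\frac{(e+t)^{1/8}\log(e+t)}{8t}\le\frac{(2/e)(4t)^{5/8}}{8t}\le\frac14 .
$$

After at least $R/2$ rounds, Proposition 1 provides a point $\widehat x$ with

$$
\rho\,\mathbb E\Gamma(\widehat x)\le18\Bigl(\frac LK+8\Lambda\Bigr)\frac{F_0}R . \tag{3}
$$

If $\rho=L$, the inequality $\|\nabla f\|^2\le6L\Gamma$ completes the proof.

**Refinement for $\rho<L$.** Condition on $\widehat x$ and add $\rho\|\cdot-\widehat x\|^2$ to every client. The new clients are $3L$-smooth and $\rho$-strongly convex, with the same $h_i$. Let $\Phi$ be their average, $u^\star$ its minimizer, and $\mathcal G(x)=\Phi(x)-\Phi(u^\star)$. Then $\mathcal G(\widehat x)=\Gamma(\widehat x)$.

Strong convexity gives $\|x-u^\star\|^2\le2\mathcal G(x)/\rho$. Testing $u=x+\frac14(u^\star-x)$ shows that the proximal gap of $\Phi$ at $x$ is at least $\mathcal G(x)/8$.

The choice $\alpha=1/(8\rho)$ is admissible in Proposition 1 for these clients, because $K\ge L/\rho$ and $\delta\le\rho$. A run of $1152$ rounds therefore halves $\mathcal G$ in expectation. After $\lceil\log_2(L/\rho)\rceil$ such runs, we obtain $x'$ with $\mathbb E\mathcal G(x')\le(\rho/L)\Gamma(\widehat x)$. Finally,

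$$
\|\nabla f(x')\|^2\le2\|\nabla\Phi(x')\|^2+8\rho^2\|x'-\widehat x\|^2
\le12L\,\mathcal G(x')+32\rho\bigl(\mathcal G(x')+\Gamma(\widehat x)\bigr).
$$

Thus $\mathbb E\|\nabla f(x')\|^2\le76\rho\,\mathbb E\Gamma(\widehat x)$, and (3) applies. The condition on $R$ leaves room for these runs and their initializations. ∎

## B Proofs of Theorem 2, Corollary 1, and Theorem 3

We modify a single link, assemble the links into client objectives, and hide the coordinates by a random embedding. The letter $C$ denotes universal constants. Fix an integer $n\ge2$ and put

$$
\nu=2^{-n}+N^{-1/2}.
$$

Fix also a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1,\infty)$.

### B.1 Flattening one link

We use one of two link functions $b:\mathbb R^2\to\mathbb R$.

The *nonconvex link* is that of Carmon et al. (2020):

$$
b(s,t)=\psi(-s)\phi(-t)-\psi(s)\phi(t),\qquad \phi(t)=\sqrt e\int_{-\infty}^te^{-u^2/2}\,du ,
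$$

where $\psi(s)=\exp(1-(2s-1)^{-2})$ for $s>1/2$ and $\psi(s)=0$ otherwise. It is bounded and vanishes when $|s|\le1/2$. Both $\psi$ and $\phi$ are nonnegative and nondecreasing, with $\psi\ge1$ on $[1,\infty)$ and $\phi'\ge1$ on $[-1,1]$. Hence

$$
\partial_1b\le0\ \text{ everywhere},\qquad \partial_2b(s,t)\le-1\ \text{ if }|s|\ge1\text{ and }|t|\le1 . \tag{4}
$$

The *convex link* is $b(s,t)=\varphi(s-t)$. Here $\varphi$ is smooth and convex, vanishes on $(-\infty,1]$, and has slope $1$ on $[2,\infty)$.

Both links vanish on $[-1/2,1/2]^2$ and have bounded derivatives of orders one, two and three.

A *layer* is a copy of $\mathbb R\times\mathbb R^N$ with coordinates $(z,y)$. For a constant $\theta_*\in(0,1]$ fixed below, define slopes and lines

$$
\theta_p=\theta_*2^{p-n},\qquad \ell_{i,p}=\operatorname{span}\{(1,\theta_pe_i)\},\qquad 1\le p\le n .
$$

A link acts on a pair of layers $v=((z,y),(z',y'))$. Put $Zv=(z,z')$. For each position $p\in\{0,\dots,n\}$, define a subspace $E_{i,p}$, a width $\omega_p$ and a tilt $t_p$ as follows.

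| Type | Position | $E_{i,p}$ | $\omega_p$ | $t_p$ |
|---|---|---|---|---|
| seed | $p=0$ | $\mathbb R^{N+1}\times\ell_{i,1}$ | $1$ | $\theta_1$ |
| amplifier | $0<p<n$ | $\ell_{i,p}\times\ell_{i,p+1}$ | $\theta_p/16$ | $2\theta_p$ |
| cut | $p=n$ | $\ell_{i,n}\times\{0\}$ | $\theta_n/16$ | $1$ |

Let $P_{i,p}$ be the orthogonal projection onto $E_{i,p}$. The modification for client $i$ is

$$
m_{i,p}(v)=\chi\!\left(\frac{\|v-P_{i,p}v\|^2}{\omega_p^2}\right)\bigl[b(ZP_{i,p}v)-b(Zv)\bigr].
$$

**Lemma 2 (Flattening).**

*(a) If $\operatorname{dist}(v,E_{i,p})\le\omega_p/2$, then $b(Zv)+m_{i,p}(v)=b(ZP_{i,p}v)$. If $\|v\|\le1/2$, then $b(Zv)=m_{i,p}(v)=0$.*

*(b) For a constant $C_0\ge1$ that depends only on $b$ and $\chi$,*

$$
|m_{i,p}|\le C_0t_p,\qquad\|\nabla m_{i,p}\|\le C_0t_p,\qquad\|\nabla^2m_{i,p}\|\le C_0t_p/\omega_p .
$$

*(c) If $p\ge1$ and $\operatorname{dist}(v,E_{i,p})\le\omega_p$, then $m_{l,p}$ vanishes near $v$ for every $l\ne i$. Consequently, for $p\ge1$, every point has a neighborhood on which all but at most one of $m_{1,p},\dots,m_{N,p}$ vanish.*

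*Proof.* Part (a) follows from the definitions.

For (b), omit the indices. The vector $(1,0)$ is within distance $\theta$ of the line spanned by $(1,\theta e_i)$. Hence $\|Z(I-P)\|\le t$ in all three cases. On the tube $\|(I-P)v\|\le\omega$, this gives

$$
\|Zv-ZPv\|=\|Z(I-P)(I-P)v\|\le t\omega .
$$

Let $\Delta(v)=b(ZPv)-b(Zv)$. The linear maps $ZP$ and $Z$ have norm at most one and differ by at most $t$. The two arguments of $b$ differ by at most $t\omega\le t$. The derivative bounds on $b$ therefore give, on the tube,

$$
|\Delta|\le Ct\omega,\qquad\|\nabla\Delta\|\le Ct,\qquad\|\nabla^2\Delta\|\le Ct .
$$

The cutoff factor is supported on the tube. Its gradient and Hessian have norms at most $C/\omega$ and $C/\omega^2$. The product rule proves (b).

For (c), the claim is immediate if $\operatorname{dist}(v,E_{l,p})>\omega_p$. Suppose instead that $v$ lies in both tubes. Consider a layer $(z,y)$ of $v$ whose lines have slope $\theta\ge\theta_p$. Closeness to the line of client $i$ gives $|y_i-\theta z|\le2\omega_p$. Closeness to the line of client $l$ gives $|y_i|\le\omega_p$. Thus

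$$
|z|\le3\omega_p/\theta\le3/16 .
$$

For the second layer of a cut, $|z'|\le\omega_p\le1/16$ directly. It follows that $Zv$ and $ZP_{l,p}v$ both lie in $[-1/4,1/4]^2$. Since $b$ vanishes on $[-1/2,1/2]^2$, the function $m_{l,p}$ vanishes near $v$. ∎

We now fix $\theta_*=1/(12C_0)$. Lemma 2(b) then shows the following.

- Every modification has value, gradient and Hessian bounded by $C$.
- A seed modification has gradient and Hessian bounded by $C2^{-n}$.
- An amplifier modification has gradient bounded by $1/12$.

### B.2 The client objectives

Take $2R$ blocks, each with $n+1$ layers at positions $0,\dots,n$, followed by one final layer at position $0$. Number the layers $j=1,\dots,T$, where $T=2R(n+1)+1$. Write $v=(v_1,\dots,v_T)\in\mathbb R^M$, with $v_j=(z_j,y_j)$ and $M=T(N+1)$. Link $j<T$ joins layers $j$ and $j+1$. It inherits the block and the position of layer $j$.

Split the clients into two groups of sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$. Odd blocks *target* the first group, and even blocks target the second. For a link $j$ with position $p$ and target group $\mathcal T$, put

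$$
b_{i,j}=
\begin{cases}
b\circ Z+m_{i,p},& i\in\mathcal T,\\[1mm]
b\circ Z-\dfrac1{N-|\mathcal T|}\displaystyle\sum_{l\in\mathcal T}m_{l,p},& i\notin\mathcal T .
\end{cases} \tag{5}
$$

The average of these functions over $i$ is exactly $b\circ Z$. Define

$$
g_i(v)=b(a,z_1)+\sum_{j=1}^{T-1}s_j\,b_{i,j}\!\left(\frac{v_j}{s_j},\frac{v_{j+1}}{s_{j+1}}\right),\qquad g=\frac1N\sum_ig_i .
$$

We use two variants.

- The *convex variant* uses the convex link, $a=4T$, and $s_j=1$.
- The *nonconvex variant* uses the nonconvex link, $a=1$, and $s_j=\max\{1/n,\,2^{-p},\,2^{p-n}\}$ for a layer at position $p$. On amplifier links, it replaces (5) by the common function $b_{i,j}=b\circ Z+\sum_{l\in\mathcal T}m_{l,p}$ for all $i$.

In the nonconvex variant, consecutive scales differ by a factor of at most two, and the scales of one block sum to at most $6$. Seeds and cuts involve only scales of at least $1/2$. The amplifiers are common to all clients, so shrinking them does not affect similarity. This is what removes the logarithm from the first two entries of (1).

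**Lemma 3 (Smoothness and similarity).** *In both variants, $\|\nabla g_i\|\le C\sqrt T$, $\|\nabla^2(g_i-g)\|\le C$, and*

$$
\frac1N\sum_i\|\nabla^2(g_i-g)(v)\,\xi\|^2\le C\nu^2\|\xi\|^2\qquad\text{for all }v,\xi .
$$

*In the convex variant, $\|\nabla^2g_i\|\le C$. In the nonconvex variant,*

$$
\|\nabla^2g_i\|\le Cn,\qquad |g|\le CR,\qquad \frac1N\sum_i\|\nabla(g_i-g)\|^2\le CR\nu^2 .
$$

*Proof.* By Lemma 2(b,c) and $|\mathcal T|\le2(N-|\mathcal T|)$, every $b_{i,j}$ has gradient and Hessian bounded by $C$. After scaling, link $j$ has gradient at most $C$ and Hessian at most $C/s_j$. In the nonconvex variant its absolute value is at most $Cs_j$. Links of the same parity act on disjoint variables. These facts give the bounds on $\nabla g_i$, $\nabla^2g_i$ and $|g|$.

Let $H_{i,j}$ be the Hessian at $v$ of the contribution of link $j$ to $g_i-g$. It is zero on common amplifiers. All other links have scales of at least $1/2$, so $\|H_{i,j}\|\le C$.

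For a seed, $\|H_{i,j}\|\le C2^{-n}$ for all $i$. For any other link, Lemma 2(c) shows that at most one targeted client has $H_{i,j}\ne0$, and that each untargeted client has $\|H_{i,j}\|\le C/(N-|\mathcal T|)$. In every case,

$$
\frac1N\sum_i\|H_{i,j}\|^2\le C\nu^2 .
$$

Splitting the links by parity gives

$$
\|\nabla^2(g_i-g)(v)\xi\|^2\le2\sum_j\|H_{i,j}\|^2\bigl(\|\xi_j\|^2+\|\xi_{j+1}\|^2\bigr).
$$

This proves both similarity bounds.

The same per-link estimate holds for gradients. In the nonconvex variant, only the $4R$ seeds and cuts contribute to $g_i-g$. This proves the last claim. ∎

For client $i$ and round $r$, exactly one of the blocks $2r-1$ and $2r$ targets $i$. Call it the *active block*. Let $W_{i,r}\subseteq\mathbb R^M$ be the subspace in which

- all layers up to and including position $0$ of the active block are arbitrary,
- the layer at position $p\ge1$ of the active block lies in $\ell_{i,p}$, and
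- all later layers are zero.

Then $W_{l,r'}\subseteq W_{i,r}$ for all clients $i,l$ and all $r'<r$.

**Lemma 4 (Confinement).** *Let $\tau=\omega_1/(2n)$, and let $P$ be the projection onto $W_{i,r}$. If $\operatorname{dist}(v,W_{i,r})<\tau$, then $g_i(v)=g_i(Pv)$.*

*Proof.* The term $b(a,z_1)$ and the links before the active block involve only layers that $P$ leaves unchanged.

Consider a link at position $p$ of the active block. The subspace $E_{i,p}$ is invariant under separate scalings of its two layers, and all scales are at least $1/n$. The scaled argument of the link is therefore within $\omega_1/2\le\omega_p/2$ of $E_{i,p}$. By Lemma 2(a), and by Lemma 2(c) for a common amplifier, $b_{i,j}$ equals $b\circ ZP_{i,p}$ in this region. It thus takes the same value for $v$ and for $Pv$.

Every later link has a scaled argument of norm below $1/2$, for both $v$ and $Pv$. It vanishes by Lemma 2(a). ∎

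**Lemma 5 (Error before the final layer).** *Suppose $|z_T|<1$. In the nonconvex variant, there is a layer $j$ with $|z_j|<1$ and $\partial_{z_j}g(v)\le-1/4$. In the convex variant, $g(v)\ge T$.*

*Proof.* In the nonconvex variant, $g$ is the unmodified scaled chain plus the common amplifier modifications. Let $j$ be the first layer with $|z_j|<s_j$. It exists because $s_T=1$.

By (4), the incoming unmodified link contributes at most $-s_{j-1}/s_j\le-1/2$ to $\partial_{z_j}g$. For $j=1$, the term $b(1,z_1)$ contributes at most $-1$ instead. The outgoing unmodified link contributes at most $0$. By Lemma 2(c), the modifications on the two links contribute at most $(2+1)/12=1/4$ in absolute value.

In the convex variant, put $z_0=4T$. Jensen's inequality gives

$$
g(v)=\sum_{j=0}^{T-1}\varphi(z_j-z_{j+1})\ge T\varphi\!\left(\frac{4T-z_T}T\right)\ge T\varphi(3)\ge T .\qquad∎
$$

### B.3 Random embedding

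Let $U:\mathbb R^M\to\mathbb R^d$ be a uniformly random linear isometry. For parameters $r_0,\kappa>0$, define

$$
\pi(x)=\chi\!\left(\frac{\|x\|^2}{16r_0^2}\right)x,\qquad
\widehat g_i(x)=g_i\bigl(U^\top\pi(x)\bigr)+\frac\kappa2\bigl(\|x\|-r_0\bigr)_+^2 . \tag{6}
$$

The map $\pi$ is the identity on $\|x\|\le2r_0$ and satisfies $\|\pi\|\le4r_0$. Its first and second derivatives have norms at most $C$ and $C/r_0$. The next lemma is the usual random-rotation argument, in the form that we need.

**Lemma 6.** *Let $g_1,\dots,g_N$ be any differentiable functions on $\mathbb R^M$, and let $\tau>0$. Attach fixed subspaces $A_q\subseteq B_q$ to each of the $NKR$ queries $q$, and a subspace $A_{\rm out}$ to the output. Suppose that*

1. *$B_{q'}\subseteq A_q$ whenever the query or output $q$ may depend on the answer to $q'$;*
2. *if client $i$ makes query $q$ and $\operatorname{dist}(v,A_q)<\tau$, then $g_i(v)=g_i(P_{B_q}v)$.*

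*If $d\ge M+32Mr_0^2\tau^{-2}\log\bigl(4M(NKR+1)\bigr)$, then the output of any algorithm run on (6) satisfies*

$$
\operatorname{dist}\bigl(U^\top\pi(\widehat x),A_{\rm out}\bigr)<\tau
$$

*with probability at least $1/2$.*

*Proof.* Consider an auxiliary run with the same seed, in which query $q$ is answered with $g_i\circ P_{B_q}$ in place of $g_i$. By condition 1, each point $x_q$ of this run, including the output, is determined by the seed and the restriction of $U$ to $A_q$.

Condition on these. For a fixed unit vector $e\perp A_q$, the vector $Ue$ is uniform on the unit sphere of a subspace of dimension at least $d-M$. The standard spherical tail bound gives

$$
\Pr\Bigl(|\langle Ue,\pi(x_q)\rangle|\ge\tau/\sqrt M\Bigr)\le2\exp\left(-\frac{(d-M)\tau^2}{32Mr_0^2}\right).
$$

Take a union bound over an orthonormal basis of $A_q^\perp$ and over $q$. With probability at least $1/2$, we have $\operatorname{dist}(U^\top\pi(x_q),A_q)<\tau$ for every $q$.

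On this event, condition 2 shows that the true and auxiliary objectives agree in a neighborhood of each query. By induction over the queries, the two runs coincide. ∎

For the objectives of Section B.2, take $A_q=B_q=W_{i,r}$ for all queries of client $i$ in round $r$, and take $A_{\rm out}=\{v:v_T=0\}$. The nesting of the spaces $W_{i,r}$ gives condition 1, and Lemma 4 gives condition 2. Hence

$$
\Pr\bigl(\text{the point }U^\top\pi(\widehat x)\text{ has }|z_T|<1\bigr)\ge\tfrac12 . \tag{7}
$$

Choose $r_0=C'\sqrt N\,T^{3/2}$ with a sufficiently large universal constant $C'$. The constant $\kappa$ will also be universal.

The embedding preserves the smoothness and similarity bounds. By the chain rule, the second derivative of $\pi$ adds a term of norm at most $C\sqrt T/r_0\le CN^{-1/2}$ to each Hessian. The penalty in (6) is $\kappa$-smooth and common to all clients. The Hessian bounds of Lemma 3 therefore hold, up to constants, for the first term of (6) and for the differences $\widehat g_i-\widehat g$, where $\widehat g=N^{-1}\sum_i\widehat g_i$. Integrating along segments and using Jensen's inequality shows that the $\widehat g_i$ have averaged similarity $C\nu$ and uniform similarity $C$.

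### B.4 Proof of Theorem 2

**The similarity term.** Use the nonconvex variant with $\kappa=1/8$. We claim that $\|\nabla\widehat g(x)\|\ge1/8$ whenever $U^\top\pi(x)$ has $|z_T|<1$.

If $\|x\|\le2r_0$, take $j$ from Lemma 5. The derivative of $\widehat g$ along the image of the $z_j$ axis is

$$
\partial_{z_j}g(U^\top x)+\kappa\bigl(1-r_0/\|x\|\bigr)_+\,z_j\le-\tfrac14+\tfrac18 .
$$

If $\|x\|>2r_0$, then $\|\nabla\widehat g(x)\|\ge r_0/8-C\sqrt T\ge1/8$. This proves the claim.

By Lemma 3 and Section B.3, there is a universal $C_1\ge1$ such that the $\widehat g_i$ have

- smoothness at most $C_1n$,
- uniform similarity at most $C_1$ and averaged similarity at most $C_1\nu$,
- initial gap at most $C_1R$, and
- mean-square gradient dissimilarity at most $C_1R\nu^2$.

Set

$$
n=\lceil\log_2(e+\rho/\delta)\rceil,\qquad A=\frac\Lambda{4C_1},\qquad\beta^2=\frac{F_0}{C_1AR},\qquad f_i(x)=A\beta^2\,\widehat g_i(x/\beta).
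$$

The definition (1) gives $n\Lambda\le3\rho$ and $\nu\le2\delta/\Lambda$. Thus every $f_i$ is $\rho$-smooth, and hence satisfies Assumption 1. Assumptions 2 and 3 hold as well, and the initial gap is at most $F_0$.

An algorithm for the $f_i$ induces one for the $\widehat g_i$ by rescaling. By (7),

$$
\mathbb E\|\nabla f(\widehat x)\|^2\ge\frac12\cdot\frac{A^2\beta^2}{64}=\frac{\Lambda F_0}{512\,C_1^2R}.
$$

The expectation includes $U$, so the same bound holds for some fixed $U$. The quantities $M$, $r_0$ and $1/\tau$ are polynomial in $N$, $R$ and $\rho/\delta$. Lemma 6 therefore gives the stated dimension.

**The computation term.** Give every client the unmodified chain

$$
g(z)=b(1,z_1)+\sum_{j<T}b(z_j,z_{j+1}),\qquad z\in\mathbb R^T,\quad T=KR+1 ,
$$

with the nonconvex link. For the $k$th query of round $r$, let $t=(r-1)K+k$. Let $A_q$ and $B_q$ be the spans of the first $t-1$ and the first $t$ coordinates, and let $A_{\rm out}=\{z_T=0\}$. Since $b(s,\cdot)=0$ for $|s|\le1/2$, Lemma 6 applies with $\tau=1/2$.

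The conclusion of Lemma 5 holds by (4), so the embedded function again has gradient norm at least $1/8$ when $|z_T|<1$. It is $C$-smooth and has initial gap at most $CKR$. Rescaling to smoothness $\rho$ and gap $F_0$ gives error at least $c\rho F_0/(KR)$.

The larger of the two bounds is at least half of their sum. This proves the theorem. ∎

### B.5 Proof of Corollary 1

Use the first instance of Section B.4 with $\rho=L$, $\delta=\gamma L$ and $\bar\delta=\infty$. Then $\Lambda=L/\log(e+1/\gamma)$ and $\nu\le2\gamma$. The mean-square gradient dissimilarity is at most

$$
A^2\beta^2C_1R\nu^2=AF_0\nu^2\le\gamma^2LF_0 ,
$$

so (2) holds. Exact gradients are admissible for every $\sigma$. This gives the term $LF_0/(R\log(e+1/\gamma))$.

For the noise term we use Theorem 3 of Arjevani et al. (2023). It states that, for $\epsilon\le c\sqrt{LF_0}$, any randomized algorithm needs at least $cLF_0\sigma^2\epsilon^{-4}$ stochastic gradients of variance $\sigma^2$ to guarantee $\mathbb E\|\nabla f(\widehat x)\|\le\epsilon$ on all $L$-smooth functions with initial gap $F_0$.

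With identical clients, a federated algorithm can be simulated sequentially with $NKR$ oracle calls. Its worst-case expected squared gradient norm is therefore at least $c\min\{LF_0,\ \sigma\sqrt{LF_0/(NKR)}\}$. Taking the harder of the two instances proves the corollary. ∎

### B.6 Proof of Theorem 3

Use the convex variant. The function $x\mapsto g(U^\top\pi(x))$ is convex on $\|x\|<2r_0$, and its Hessian has norm at most a universal constant $C_2$ everywhere. The penalty in (6) is convex, and its Hessian is at least $(\kappa/3)I$ on $\|x\|>3r_0/2$. With $\kappa=3C_2$, the function $\widehat g$ is locally convex everywhere, and hence convex.

We have $\widehat g\ge0$. The point $v^\star$ with all $z_j=4T$ and all $y_j=0$ has norm $4T^{3/2}\le r_0$, and $\widehat g(Uv^\star)=0$. By (7) and Lemma 5, the output of any algorithm has $\widehat g(\widehat x)\ge T$ with probability at least $1/2$.

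Choose a universal $C_1$ such that the $\widehat g_i$ have smoothness and uniform similarity at most $C_1$, and averaged similarity at most $C_1\nu$. Set

$$
n=\lceil\log_2(e+\lambda/\delta)\rceil,\qquad A=\frac{\lambda}{2C_1},\qquad\beta=\frac{D_0}{4T^{3/2}},\qquad f_i(x)=A\beta^2\,\widehat g_i(x/\beta).
$$

Since $\nu\le2\delta/\lambda$ and $\lambda\le\min\{\rho,\bar\delta\}$, Assumptions 1–3 hold. The function $f$ is convex and has a minimizer of norm $D_0$. For some fixed $U$,

$$
\mathbb Ef(\widehat x)-\min f\ge\frac{A\beta^2T}2=\frac{\lambda D_0^2}{64\,C_1T^2}.
$$

Finally, $T\le5Rn$ and $n\le3\log(e+\lambda/\delta)$, which proves the theorem. ∎
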